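# An Addition Rule for Model Influence: Optimal Bounds for Additive Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent and Task-Identically Distributed (ITID) theory of generalization measures a classifier by its dependence on task-uncorrelated generative variables. Its addition rule bounds this joint dependence by the sum of the influences of the single variables. The rule is false in general. We determine how much of it survives for linear, and more generally additive, classifiers with conditionally independent task-uncorrelated variables. With $K$ labels, the rule holds up to a factor of optimal order $\log K$. For nearly invariant classifiers, the optimal factor tends to $e/(e-1)$. Moreover, the distance to an exactly invariant classifier is at most an absolute constant times the summed influence, for every $K$. No bound depends on the number of variables or on their distributions. As a consequence, the level-1 theorem of Keller and Klein extends from the uniform cube to all finite product spaces.

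## 1 Introduction

The dependence of a classifier on irrelevant factors, such as background or color, can be measured in two ways: (1) jointly, by the uncertainty that all these factors create in the prediction; (2) separately, by the information that each factor carries about the prediction. Invariance concerns the first quantity, while the second involves only one irrelevant factor at a time.

Zheng, Sang, Li, Yu and Xu [1] connect the two. They divide the variables that generate an input into task-correlated variables $G_Y$ and task-uncorrelated variables $G_U^{(1)},\dots,G_U^{(N)}$. Their Theorem 3, the *addition rule*, asserts that the prediction $\hat Y$ satisfies

$$H(\hat Y\mid G_Y)\le\Gamma:=\sum_{i=1}^N I(\hat Y;G_U^{(i)}\mid G_Y).\tag{1}$$

This motivates their algorithm, which treats one variable at a time. However, (1) fails for the parity of two fair bits, where $\Gamma=0$. For conditionally independent variables, it is the reverse inequality that always holds.

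Parity is far from the linear models used in the toy experiments of [1]. This suggests a question: *how much dependence can a linear classifier hide from every single variable?* We answer it for arbitrary conditionally independent variables. The contributions are the following.

- **Invariance bound.** An additive classifier is within distance $O(\Gamma)$ of an invariant one, whatever the number of labels.
- **Information in a rare halfspace.** Conditioning a product distribution on a halfspace of probability $e^{-L}$ puts at least $(1-1/e-o(1))L$ of relative entropy into the marginals.
- **Corrected addition rule.** Inequality (1) holds with a factor $O(\log K)$, and with the factor $e/(e-1)+o(1)$ near invariance.
- **Optimality.** Linear classifiers attain both the order $\log K$ and the constant $e/(e-1)$.

Section 2 fixes notation and reviews related work. Section 3 states the bounds, Section 4 applies them, and Section 5 shows that they are optimal. Section 6 concludes. The main proofs are in the Appendix.

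## 2 Preliminary and Related Work

### 2.1 Notations

Generative variables take finitely many values, there are $K\ge2$ labels, and logarithms are natural. The letter $C$ denotes absolute constants.

Usually we fix a value of $G_Y$, write $X_i=G_U^{(i)}$, and let $P$ be the conditional law of $X$, with marginals $P_i$. For this value, put

$$p_k=P(\hat Y=k),\qquad p=1-\max_kp_k,\qquad H=H(\hat Y),$$

$$\gamma=\sum_iI(\hat Y;X_i)=\sum_kp_k\sum_i\mathrm{KL}(P_{X_i\mid\hat Y=k}\|P_i).\tag{2}$$

The averages of $H$ and $\gamma$ over $G_Y$ are the two sides of (1). A function $S=\sum_i\phi_i(X_i)$ is *additive*, and the event $\{S\ge0\}$ is a *halfspace*.

We use two standard tools. The *variational inequality* is $E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^f$. *Harris's inequality* [2] says that increasing events $A,B$ of independent real variables satisfy $P(A\cap B)\ge P(A)P(B)$.

### 2.2 Level-1 Weight of Halfspaces

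For an indicator $f$, let $W^1(f)=\sum_i\operatorname{Var}E[f\mid X_i]$. On the uniform cube, Gotsman and Linial [3] showed that $W^1$ is at least half the variance of a balanced halfspace. Fang and Wang [4] raised this fraction to $0.551$.

The closest result to ours is due to Keller and Klein [5]. They proved $W^1(f)\ge cp^2\log(1/p)$ for halfspaces of measure $p\le1/2$ on the uniform cube. We allow every product distribution and every number of labels. We also bound mutual information from below, which is stronger than bounding $W^1$ (Section 4.2). We do not improve the numerical constant of [4].

### 2.3 Conditioning on Rare Events

For a product distribution $P$ and any distribution $\mu$,

$$\mathrm{KL}(\mu\|P)=\sum_i\mathrm{KL}(\mu_i\|P_i)+\min_{R\text{ product}}\mathrm{KL}(\mu\|R).\tag{3}$$

The last term is the total correlation. When $\mu$ is an IID sample conditioned on a convex large deviation, Gibbs conditioning makes this term negligible under regularity conditions [6]. Balsubramani [7] studies its share of (3). For halfspaces over a fixed finite population, he shows that it is at most logarithmic in the sample size, and computes it in the Gaussian regime.

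These results fix the distribution of a coordinate. Uniformly over distributions, we find that the worst share for a rare halfspace is $1/e$.

Our proof uses three existing ideas: separating exponential tilting from large jumps [8], decomposing a measure into approximately product pieces [9], and the Poisson-channel calculation in which $1/e$ appears as a capacity [10].

## 3 Additive Hypotheses and the Addition Rule

### 3.1 Additive Hypotheses and the Independence Assumption

**Definition 1 (Additive hypothesis).** A hypothesis is *additive* if, for each value of $G_Y$, there are additive scores $s_1,\dots,s_K$ with $\hat Y=\arg\max_ks_k(X)$. Ties are broken in a fixed order.

The scores may depend on $G_Y$ in any way. The definition covers logistic regression, linear softmax classifiers, naive Bayes and generalized additive models on the generative variables. After adding small constants to the scores, we may assume that no two scores ever tie.

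**Assumption 1.** The task-uncorrelated variables are independent given $G_Y$.

This is the kind of independence that the balancing operation of [1] aims to create. Parity shows that additivity cannot simply be dropped. The same is true of independence.

**Example 1.** Let $N$ be odd, let $X$ be uniform on $\{x\in\{\pm1\}^N:\sum_ix_i=\pm1\}$, and let $\hat Y$ be the majority. Then $H=\log2$. Since $\mathrm{KL}\le\chi^2$, we have $I(\hat Y;X_i)\le(E\hat YX_i)^2=N^{-2}$, so $\gamma\le1/N$.

From now on, hypotheses are additive and Assumption 1 holds.

### 3.2 Bounds based on the Summed Influence

**Theorem 1.** For every $N$, $K$ and $P$, we have $p\le C\gamma$.

The proof is in Appendix A. The difficulty is that the scores may have very different scales and rare large jumps, whose effects on the marginals could cancel. We rule out this cancellation without a union bound over labels.

When $p$ is small, the entropy is much larger than $p$. The next theorem supplies the missing logarithm with its exact coefficient.

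**Theorem 2.** For each $\varepsilon>0$ there are $\eta>0$ and $L_0$ with the following property. Let $L\ge L_0$, let $P$ be a product distribution, and let $A$ be a halfspace with $P(A)\le e^{-L}$. If $\mu(A)=1$ and $\mathrm{KL}(\mu\|P)\le(1+\eta)L$, then

$$\sum_i\mathrm{KL}(\mu_i\|P_i)\ge\Big(1-\frac1e-\varepsilon\Big)L.$$

If all atoms of all $P_i$ have mass at least $\alpha>0$, the term $1/e$ can be deleted, with $L_0$ depending also on $\alpha$.

The proof is in Appendix B. Taking $\mu=P(\cdot\mid A)$ shows that its total correlation is at most $(1/e+o(1))\log(1/P(A))$ as $P(A)\to0$.

**Theorem 3 (Addition rule).**

(a) We always have $\gamma\le H\le C\gamma\log K$. Consequently,

$$\Gamma\le H(\hat Y\mid G_Y)\le C\,\Gamma\log K.$$

(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\gamma\le K^{-C_\varepsilon}$ implies

$$H\le\Big(\frac e{e-1}+\varepsilon\Big)\gamma.$$

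If all atoms of all $P_i$ have mass at least $\alpha$, the factor improves to $1+\varepsilon$, with $C_\varepsilon$ depending also on $\alpha$.

The proof is in Appendix C. Part (b) can be averaged over $G_Y$ when its condition holds for each value of $G_Y$. It shows that the original rule is asymptotically exact for fair bits, and that the loss $e/(e-1)$ requires rare values of the variables.

## 4 Application: Certifying Invariance from Single Variables

### 4.1 Risk under ITID Shifts

The ITID assumption lets the distribution change as long as the law of $(G_Y,Y)$ is preserved. Let $\mathrm{err}_D$ denote classification risk under $D$.

**Corollary 1.** Let $\Gamma$ be computed for a hypothesis $h$ under $D$. Then $h$ differs from some function $\bar h$ of $G_Y$ with $D$-probability at most $C\Gamma$. Suppose that $D'$ has the same law of $(G_Y,Y)$, and that its law of $(G_Y,G_U)$ is at most $\Lambda$ times that under $D$. Then

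$$|\mathrm{err}_{D'}(h)-\mathrm{err}_D(h)|\le C(1+\Lambda)\Gamma.$$

*Proof.* Let $\bar h$ be the most likely prediction given $G_Y$, and average Theorem 1. The risk of $\bar h$ is the same under both distributions. Under $D'$, it differs from $h$ with probability at most $C\Lambda\Gamma$. ∎

No independence is required under $D'$.

### 4.2 Level-1 Weight in Every Product Space

**Corollary 2.** In every finite product space, a halfspace indicator $f$ of mean $0<p\le1/2$ satisfies $W^1(f)\ge p^2\log(1/p)/C$.

*Proof.* The inequality $\mathrm{KL}\le\chi^2$ gives $\gamma\le W^1(f)/(p(1-p))$. Theorem 3(a) gives $\gamma\ge p\log(1/p)/C$. ∎

The uniform cube is the case proved in [5, Theorem 1.1].

## 5 Validation of Optimality

We establish optimality by explicit constructions; no experiments are involved.

### 5.1 The Factor $\log K$

Let $S$ be a sum of $N$ fair signs. For thresholds $c_1<\dots<c_{K-1}$, the linear scores $s_k=kS-\sum_{j<k}c_j$ report which interval contains $S$. By the central limit theorem, the thresholds can be chosen so that $H\to\log K$ as $N\to\infty$. However,

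$$\gamma\le\sum_iI(S;X_i)\le N\,E(S/N)^2=1.$$

Hence the optimal factor in Theorem 3(a) is $\Theta(\log K)$.

### 5.2 The Factor $e/(e-1)$

Let $X_1,\dots,X_N$ be independent bits of mean $L/N$, and let $X_0$ be an independent bit of mean $e^{-L}/(e-1)$. Predict $1$ if $NX_0\ge\sum_{i\ge1}X_i$, and $0$ otherwise. Let $N\to\infty$, and then $L\to\infty$.

We have $\log(1/p)=L+O(1)$ and $P(X_0=1\mid\hat Y=1)\to1/e$. Given $\hat Y=1$, the marginal divergence of $X_0$ is therefore $(1/e+o(1))L$. The mean of every other bit is multiplied by $1/e+o(1)$, so together they contribute $(1-2/e+o(1))L$.

By (3), label $0$ contributes at most $(1-p)\log\frac1{1-p}\le p$ to (2). Thus $\gamma\to0$ and $\gamma/H\to1-1/e$. The constants in Theorems 2 and 3(b) are optimal.

## 6 Conclusion and Future Work

For additive hypotheses on conditionally independent variables, small summed influence certifies joint invariance. The loss is a constant in disagreement probability, $\Theta(\log K)$ in entropy, and $e/(e-1)$ in entropy near invariance.

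Two directions remain open: (1) finding the best constant in Theorem 3(a) for $K=2$, since our absolute constants are large and unoptimized; (2) identifying which weak dependence conditions can replace Assumption 1.

## Appendix A: Proof of Theorem 1

Let $r_l=\max_ks_k-s_l$ be the *regret* of label $l$.

We first define a truncation. Take an additive function $S=\sum_i\phi_i(X_i)$, a scale $a>0$ and $\kappa\in(0,1]$. Let $\mathrm{med}_i$ be the midpoint of the set of medians of $\phi_i(X_i)$, and put

$$v_i=\frac{\phi_i(X_i)-\mathrm{med}_i}a,\qquad z_i=\max\{-\kappa,\min\{v_i,1\}\},$$

$$V=\sum_iEz_i^2,\qquad T=\sum_i(z_i-Ez_i),\qquad t=-\sum_i\Big(\frac{\mathrm{med}_i}a+Ez_i\Big).$$

Then

$$S/a=T-t+\sum_i(v_i-z_i).\tag{4}$$

Call $v_i>1$ an *up-jump* and $v_i<-\kappa$ a *down-jump*. The expected number of jumps is at most $V/\kappa^2$. Also $ET^2\le V$ and $|Ez_i|\le\sqrt V$. Both $V$ and $t$ are continuous in $a$ and tend to $0$ as $a\to\infty$.

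**Lemma 1.** Fix $\kappa$, and let $\delta>0$ be sufficiently small in terms of $\kappa$. Suppose that a label $l$ and a scale $a$ satisfy $q:=P(r_l>a/4)\le\delta$. Let $\mathcal K$ be a set of labels. For each $k\in\mathcal K$, suppose that $s_k-s_l$ has $V_k\le\delta$ and $t_k\le1/4$ at some scale $a_k\ge a$. Then, for $0<\theta\le1/2$,

$$E\Big[t_{\hat Y}+\min\Big\{\frac{r_l}{a_{\hat Y}},\frac14\Big\};\ \hat Y\in\mathcal K\Big]\le\frac\gamma\theta+\theta\delta\,P(\hat Y\in\mathcal K)+\delta^{1/(16\kappa)}q.$$

*Proof.* A subscript $k$ refers to $s_k-s_l$ at scale $a_k$. Let $T_k^U$ be the part of $T_k$ indexed by $U$, and let $T_k^{-i}$ omit only coordinate $i$.

*(1) Up-jumps are rare for all labels together.* Let $B_i$ be the set of values of $X_i$ that give an up-jump for some $k\in\mathcal K$. Condition on such a value. With probability at least $1-16\delta-\delta/\kappa^2\ge3/4$, that label $k$ has no down-jump and $T_k^{-i}\ge-1/4$. In this case (4) gives

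$$r_l/a_k\ge1-\sqrt\delta-\tfrac14-\tfrac14>\tfrac14.$$

Let $f=\mathbf 1\{r_l>a/4\}$. We have shown that $E[f\mid X_i]-Ef\ge1/2$ on $B_i$. Bessel's inequality gives $\sum_i\operatorname{Var}E[f\mid X_i]\le\operatorname{Var}f\le q$. Hence

$$\sum_iP(X_i\in B_i)\le4q.\tag{5}$$

*(2) The winner's statistic has a light lower tail.* Put $\lambda=\log(1/\delta)/(4\kappa)$. We claim that for every $U$, every fixing of the coordinates outside $U$, and every real $M$,

$$P(\hat Y\in\mathcal K,\ T^U_{\hat Y}\le-M)\le4e^{-\lambda M}.\tag{6}$$

The centered summands are at least $-2\kappa$, and $e^{2\kappa\lambda}=\delta^{-1/2}$. Taylor's formula therefore gives $Ee^{-\lambda T_k^U}\le\exp(\lambda^2\sqrt\delta/2)\le2$ for each fixed $k$.

We induct on $|U|$, the empty case being immediate. By (4), there are constants $c_k$ with

$$s_k-s_l=c_k+a_kT_k^U+a_k\sum_{i\in U}(v_{ik}-z_{ik}).$$

Choose $j\in\mathcal K$ maximizing $c_j-a_jM$. Call a value of $X_i$, $i\in U$, *exceptional* if it lies in $B_i$ or gives a down-jump for $j$. Suppose that no value is exceptional, that $\hat Y=k\in\mathcal K$, and that $T_k^U\le-M$. Then

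$$c_j+a_jT_j^U\le s_j-s_l\le s_k-s_l\le c_k-a_kM\le c_j-a_jM.$$

Thus $T_j^U\le-M$, an event of probability at most $2e^{-\lambda M}$.

By (5), the probabilities of the exceptional values sum to at most $(4+\kappa^{-2})\delta$. Given such a value at coordinate $i$, the event in (6) requires $T_{\hat Y}^{U\setminus\{i\}}\le-M+2\kappa$. By induction, its conditional probability is at most $4e^{-\lambda M}\delta^{-1/2}$. The total is at most $(2+4(4+\kappa^{-2})\sqrt\delta)e^{-\lambda M}$, which proves (6).

*(3) Comparison with regret.* Let $\hat Y=k\in\mathcal K$. If $k$ has no up-jump, then $T_k\ge t_k+r_l/a_k$. If it has an up-jump at $i$, then

$$T_k\ge\tfrac34+T_k^{-i}\ge t_k+\tfrac14-(T_k^{-i}+\tfrac14)^-,$$

where $y^-=\max\{-y,0\}$. By (5) and (6), the left side of the lemma is at most

$$E[T_{\hat Y};\hat Y\in\mathcal K]+4q\int_{1/4}^\infty4e^{-\lambda M}dM\le E[T_{\hat Y};\hat Y\in\mathcal K]+\delta^{1/(16\kappa)}q.$$

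*(4) Comparison with information.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the variational inequality in each coordinate gives

$$\theta E[T_k\mid\hat Y=k]\le\sum_i\mathrm{KL}(P_{X_i\mid\hat Y=k}\|P_i)+\theta^2\delta.$$

Multiply by $p_k/\theta$, sum over $\mathcal K$, and use (2). ∎

*Proof of Theorem 1.* Fix a sufficiently small absolute constant $\delta$, and put $\beta=\delta/2000$. Constants in $O(\cdot)$ do not depend on $\delta$.

Let $b\ge0$ be the least number such that some label has $P(r_l>b)\le\beta$. Call that label $0$, and put $q_0=P(r_0>b)$. If $b>0$, then minimality gives

$$P(r_l\ge b)>\beta\quad\text{for every }l,\tag{7}$$

and we set $a=48b/\delta$. If $b=0$, choose $a>0$ smaller than every gap between two scores.

*(1) Labels of large scale.* Use $\kappa=1/64$. Let $a_k$ be the least scale in $[a,\infty)$ at which $s_k-s_0$ has $V\le\delta$ and $t\le1/4$. Call $k$ *tame* if $a_k=a$, and *wild* otherwise. Label $0$ is tame.

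We claim that every wild label has $t_k\ge\delta/48$. Suppose not. By continuity one of the two constraints is tight, so $V_k=\delta$. Each $z_i$ has median zero, so $(Ez_i)^2\le Ez_i^2/2$. Hence $\sigma^2=ET_k^2$ lies in $[\delta/2,\delta]$. Also $ET_k^4\le3\sigma^4+4\sigma^2\le9\sigma^2$. Hölder's inequality gives

$$ET_k^+=\tfrac12E|T_k|\ge\frac{\sigma^3}{2(ET_k^4)^{1/2}}\ge\frac\delta{12}.$$

By Cauchy–Schwarz, $P(T_k>\delta/24)\ge\delta/576$. The absence of down-jumps has probability at least $1/2$, and both events are increasing in $(v_{ik})_i$. By Harris's inequality and (4), with probability at least $\delta/1152>\beta$,

$$r_0\ge s_k-s_0>a_k\delta/48\ge b.$$

This contradiction proves the claim.

Let $m=P(\hat Y\text{ is wild})$. Apply Lemma 1 to the wild labels, with $l=0$ and $\theta=1/96$. It gives $m\delta/48\le96\gamma+m\delta/96+\delta^4q_0$, so

$$m\le96^2\gamma/\delta+96\delta^3q_0.\tag{8}$$

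For a tame label, (4) and Chebyshev's inequality give

$$P(s_k-s_0\ge-a/2)\ge1-O(\delta).\tag{9}$$

*(2) The case $b=0$.* By (9) and the choice of $a$, a tame label $k\ne0$ would beat label $0$ with probability $1-O(\delta)>\beta$. So all other labels are wild, and $m=q_0\ge p$. Now (8) proves the theorem.

*(3) The case $b>0$.* We show that $\gamma$ is at least a positive absolute constant. By (9), each tame label has $P(r_k>a)=O(\delta)$. For tame $k,l$, the difference $S=s_k-s_l$ therefore satisfies $|S|\le a$ with probability $1-O(\delta)$.

Truncate $S$ with $\kappa=1$ at scale $a'=a/\sqrt\delta$, obtaining $V_{kl}$ and $t_{kl}$. Let $v_i'$ be an independent copy of $v_i$. For $0\le\omega\le2$,

$$\prod_iE\cos\big(\omega(v_i-v_i')\big)=\big|Ee^{\sqrt{-1}\,\omega S/a'}\big|^2\ge1-O(\delta).$$

Each factor lies in $[0,1]$, so $\sum_iE[1-\cos(\omega(v_i-v_i'))]=O(\delta)$. Averaging over $\omega$ gives $\sum_iE\min\{1,(v_i-v_i')^2\}=O(\delta)$. Since $v_i'$ has median zero, $V_{kl}$ is at most twice this sum.

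With positive probability there is no jump, $|T|\le1/8$ and $|S/a'|\le1/8$. Hence $|t_{kl}|\le1/4$ by (4).

Lemma 1 now applies to any tame $l$, with $\mathcal K$ the tame labels, all scales equal to $a'$, and $O(\delta)$ in place of $\delta$. Put

$$u_l=E[\min\{r_l/a',1/4\};\ \hat Y\text{ is tame}].$$

Here $q\le4u_l+m$, and the last term of the lemma is at most $q/8$. Therefore

$$\sum_{k\text{ tame}}p_kt_{kl}+\frac{u_l}2\le\frac\gamma\theta+\theta+\frac m8.$$

The truncation is symmetric, so $t_{kl}=-t_{lk}$. The sum on the left is thus nonnegative for some tame $l$. By (7), $u_l\ge\beta b/a'-m/4$, where $b/a'=\delta^{3/2}/48$. Combining these facts with (8),

$$\frac{\beta\delta^{3/2}}{48}\le\frac{2\gamma}\theta+2\theta+\frac{96^2\gamma}{2\delta}+48\delta^3\beta.$$

Take $\theta=\beta\delta^{3/2}/400$. For small $\delta$, the terms on the right without $\gamma$ sum to less than half the left side. This bounds $\gamma$ from below, and $p\le1$ finishes the proof. ∎

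## Appendix B: Proof of Theorem 2

Write $\Phi(u)=u\log u-u+1$, so that $\mathrm{KL}(Q\|P)=E_P\Phi(Q/P)$. The constant $1/e$ comes from the following lemma.

**Lemma 2.** Let $P_\theta\propto e^{\theta Z}P_0$, where $Z=Z(X)$ takes finitely many real values. Let $\Theta$ take finitely many values in $[0,1]$, and draw $X$ from $P_\Theta$. Then

$$I(\Theta;X)\le\mathrm{KL}(P_1\|P_0)/e.$$

*Proof.* Since $Z$ is sufficient, we may assume that $X$ is standard exponential under $P_0$ and that $Z$ is a nondecreasing step function. Let $\bar F_\theta$ and $h_\theta$ be the survival function and hazard rate of $P_\theta$. The formula

$$1/h_\theta(y)=\int_y^\infty e^{\theta(Z(x)-Z(y))-(x-y)}dx$$

shows that $h_1\le h_\theta\le h_0=1$. Hence $\bar F_\theta\le\bar F_1$.

A law with hazard rate $h$ has log-density $\log h(y)-\int_0^yh$. Its divergence from a law with hazard rate $g$ is therefore $\int\bar F\,(h\log(h/g)-h+g)$. In particular, $\mathrm{KL}(P_1\|P_0)=\int\bar F_1\Phi(h_1)$.

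Let $E_y$ denote expectation given $X>y$. The mixture has hazard rate $E_yh_\Theta(y)$, so

$$I(\Theta;X)=\int_0^\infty E\bar F_\Theta(y)\,\big[E_y\Phi(h_\Theta(y))-\Phi(E_yh_\Theta(y))\big]dy.$$

It remains to show that every random $h\in[1-w,1]$, where $0\le w\le1$, satisfies

$$E\Phi(h)-\Phi(Eh)\le\Phi(1-w)/e.$$

Write $Eh=1-sw$ with $s\in[0,1]$. Convexity gives $E\Phi(h)\le s\Phi(1-w)$. Next, $\Phi(1-w)=\sum_{j\ge2}w^j/(j(j-1))$, and these coefficients sum to one. Both $s^j$ and $w^j$ are nonincreasing in $j$, so Chebyshev's sum inequality gives $\Phi(1-sw)\ge\Phi(1-s)\Phi(1-w)$. Finally,

$$s-\Phi(1-s)=-(1-s)\log(1-s)\le1/e.\qquad∎$$

*Proof of Theorem 2.* Fix a large integer $n$ and set $\eta=1/n$. All $o(L)$ terms below are uniform in $P$, $A$ and $\mu$.

By data processing, we may replace $X_i$ by $\phi_i(X_i)$, so that $A=\{\sum_iX_i\ge0\}$. Append more than $L/\log2$ coordinates that are independent and uniform on $\{0,\zeta\}$ under both $P$ and $\mu$. For small $\zeta>0$, this changes neither the event nor the divergences.

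*(1) Choosing a truncation.* Let $M$ be a power of two in $[L^{1/4},L^{1/2}]$. For $\tau\ge0$, define

$$Z_i=\min\{\tau X_i-c_i,M\},\qquad W_i=(\tau X_i-c_i-M)^+,$$

where $c_i$ is the unique constant with $E_Pe^{Z_i}=1$. Put $P_{i,\theta}\propto e^{\theta Z_i}P_i$.

The sum $\sum_i\mathrm{KL}(P_{i,1}\|P_i)$ is continuous in $\tau$ and vanishes at $\tau=0$. Each appended coordinate contributes $\log2$ in the limit $\tau\to\infty$. For each $M$, we can therefore choose $\tau>0$ so that the sum equals $L$. Since $\Phi(e^M)\ge e^M$,

$$\sum_iP(W_i>0)\le Le^{-M}\le1/2.\tag{10}$$

Let $J_M=\{i:W_i>0\}$. Let $M_i^*$ be the largest $M$ with $i\in J_M$, or zero if there is none. By (10), $\log E_Pe^{\sum_iM_i^*/2}\le\sum_MLe^{-M/2}\le1$. The variational inequality gives

$$\sum_MM\,E_\mu|J_M|\le2E_\mu\sum_iM_i^*\le4(2L+1).$$

There are $\Omega(\log L)$ choices of $M$. Fix one for which $J=J_M$ satisfies

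$$M\,E_\mu|J|=o(L).\tag{11}$$

Put $Z=\sum_iZ_i$ and $W=\sum_iW_i$. Define the costs

$$\mathcal C_Z(x)=-\log P(Z\ge Z(x)),\qquad\mathcal C_W(x)=-\log P(W\ge W(x)).$$

For $x\in A$, the intersection of these two increasing events lies in $A$. Harris's inequality gives

$$\mathcal C_Z(x)+\mathcal C_W(x)\ge L.\tag{12}$$

*(2) The truncated part.* For $0\le j<n$, choose $\theta_j\in[0,1]$ so that $P^j=\bigotimes_iP_{i,\theta_j}$ has divergence $d_j=jL/n$ from $P$, with $\theta_0=0$. The function $\ell_j=\log(P^j/P)$ is nondecreasing in $Z$.

Since $E_Pe^{\theta Z_i}\ge e^{-(1-\theta)M}$, every ratio $P_{i,\theta}/P_i$ with $\theta\in[0,1]$ is at most $e^M$. Comparing second derivatives gives $u\log^2u\le2(1+M)\Phi(u)$ for $0<u\le e^M$. Hence $\operatorname{Var}_{P^j}\ell_j\le2(1+M)L$.

Put $s=2\sqrt{(1+M)L}=o(L)$. Chebyshev's inequality gives $P^j(|\ell_j-d_j|\le s)\ge1/2$, and so

$$P(\ell_j\ge d_j-s)>e^{-d_j-s-1}.$$

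Thus $\mathcal C_Z(x)\ge d_j+s+1$ implies $\ell_j(x)\ge d_j-s$. Let $j(x)$ be the largest index satisfying the former inequality, or zero if there is none. Then

$$\ell_{j(x)}(x)\ge\min\{L,\mathcal C_Z(x)\}-L/n-2s-1.\tag{13}$$

*(3) The jumps.* For $w>0$, put

$$q(w)=\min_{|U|\le2L}\sum_{l\notin U}P(W_l\ge w),\qquad\pi_i(w)=\max\{P(W_i\ge w),\,q(w),\,e^{-L}\}\le1.$$

We claim that

$$\sum_iE_P[1/\pi_i(W_i);\ W_i>0]\le1+(2L+1)L,\tag{14}$$

$$\min\{L,\mathcal C_W(x)\}\le\sum_{i\in J(x)}\log\frac1{\pi_i(W_i(x))}+|J(x)|\log L+1.\tag{15}$$

For (14), it suffices to prove $\sum_iP(W_i>0,\ \pi_i(W_i)\le y)\le(2L+1)y$ and integrate the tail of $1/\pi_i$ over $[1,e^L]$. Let $w$ be the smallest positive value of any $W_l$ with $q(w)\le y$; if there is none, the sum is zero. Let $U$ attain $q(w)$. The coordinates outside $U$ contribute at most $y$ in total. Each coordinate in $U$ contributes at most $y$, because $\pi_i$ dominates the tail function of $W_i$.

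Inequality (15) is trivial if $k=|J(x)|$ exceeds $L$, or if one of its $\pi_i$ equals $e^{-L}$. Otherwise write $w_i=W_i(x)$. For each injection $\sigma$ from $J(x)$ into the coordinates, consider the event that $W_{\sigma(i)}\ge w_i$ for all $i\in J(x)$ and that all other $W_l$ vanish. This event implies $W\ge W(x)$. By (10), its probability is at least $\frac12\prod_iP(W_{\sigma(i)}\ge w_i)$. Each outcome belongs to at most $k!$ such events.

Build $\sigma$ one index at a time. If $P(W_i\ge w_i)\ge q(w_i)$, set $\sigma(i)=i$. Otherwise sum over all unused coordinates outside $J(x)$. At most $2L$ coordinates are excluded, so these choices have total weight at least $q(w_i)$. We obtain

$$P(W\ge W(x))\ge\frac1{2\,k!}\prod_{i\in J(x)}\pi_i(w_i),$$

which proves (15).

*(4) Decomposing $\mu$.* Let $\rho_i$ be the measure with density $\mathbf 1\{W_i>0\}/(L^3\pi_i(W_i))$ relative to $P_i$, and let $\epsilon_i$ be its mass. By (14), $\sum_i\epsilon_i\le1/2$. Define

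$$Q_i^j=(1-\epsilon_i)P_{i,\theta_j}+\rho_i,\qquad Q^j=\bigotimes_iQ_i^j.$$

Bound $Q_i^j$ from below by its first term for $i\notin J(x)$, and by its second term for $i\in J(x)$. Using (15), $P_{i,\theta_j}/P_i\le e^M$ and $4\log L\le M$, we get

$$\log\frac{Q^j(x)}{P(x)}\ge\ell_j(x)+\min\{L,\mathcal C_W(x)\}-2M|J(x)|-2.$$

By (11)–(13), $E_\mu\log(Q^{j(X)}/P)\ge L-L/n-o(L)$.

Let $w_j=\mu(j(X)=j)$, and let $\mu^j$ be the corresponding conditional law when $w_j>0$. For large $L$,

$$\sum_jw_j\mathrm{KL}(\mu^j\|Q^j)=\mathrm{KL}(\mu\|P)+H(w)-E_\mu\log\frac{Q^{j(X)}}P\le\frac{3L}n.\tag{16}$$

*(5) One product approximation.* Put $w_j'=(1-1/n)w_j+1/n^2$, $R_i=\sum_jw_j'Q_i^j$ and $R=\bigotimes_iR_i$. The law $Q_i^j$ arises from $P_{i,\theta_j}$ through a channel that does not depend on $j$. Data processing and Lemma 2, applied in each coordinate, give

$$\sum_jw_j'\mathrm{KL}(Q^j\|R)\le\frac1e\sum_i\mathrm{KL}(P_{i,1}\|P_i)=\frac Le.\tag{17}$$

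Let $\lambda=n^{-1/2}$ and $B=(1+\lambda)n^{2\lambda}$. For $0<u\le n^2$, comparing second derivatives gives

$$u^{1+\lambda}-1-(1+\lambda)(u-1)\le\lambda B\,\Phi(u).$$

Since $Q_i^j\le n^2R_i$, we may apply this in each coordinate to get $\log E_{Q^j}(Q^j/R)^\lambda\le\lambda B\,\mathrm{KL}(Q^j\|R)$. The variational inequality then yields

$$\mathrm{KL}(\mu^j\|R)\le(1+1/\lambda)\,\mathrm{KL}(\mu^j\|Q^j)+B\,\mathrm{KL}(Q^j\|R).$$

By convexity, (16) and (17),

$$\mathrm{KL}(\mu\|R)\le\Big(\frac{3(1+\sqrt n)}n+\frac B{e(1-1/n)}\Big)L\le\Big(\frac1e+\varepsilon\Big)L,$$

provided that $n$ is large in terms of $\varepsilon$. Since $\mu(A)=1$, we have $\mathrm{KL}(\mu\|P)\ge L$. Identity (3) now proves the first assertion.

Finally, suppose that all atoms have mass at least $\alpha$; we may take $\alpha\le1/2$. For large $L$, we have $P(W_i>0)\le e^{-M}<\alpha$, so $W=0$. By (12), $j(x)=n-1$ throughout $A$. Then (16) reads $\mathrm{KL}(\mu\|Q^{n-1})\le3L/n$, and (3) gives the second assertion. ∎

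## Appendix C: Proof of Theorem 3

*Proof.* Applying (3) to each law $P(\cdot\mid\hat Y=k)$ gives $\gamma\le H$.

For the upper bounds, assume $p>0$ and put $L=\log(1/p)$. Call a most likely label $0$. Conditioning on whether $\hat Y=0$ gives

$$H\le p\,(L+1+\log K).\tag{18}$$

For $k\ne0$, the event $\{\hat Y=k\}$ lies in the halfspace $\{s_k-s_0\ge0\}$. This halfspace excludes label $0$, so its probability is at most $e^{-L}$.

Take $\eta$ and $L_0$ from Theorem 2 with a small accuracy $\varepsilon'$, and suppose that $L\ge L_0$. If $p_k\ge p^{1+\eta}$, that theorem applies to $P(\cdot\mid\hat Y=k)$, whose divergence from $P$ is $\log(1/p_k)$. The remaining labels $k\ne0$ have total mass at most $Kp^{1+\eta}$. By (2),

$$\gamma\ge(1-1/e-\varepsilon')(1-Kp^\eta)\,pL.\tag{19}$$

Choose $\varepsilon'$ small, and then $C'$ large, in terms of $\varepsilon$. Whenever $L\ge C'\log K$, inequalities (18) and (19) give $H\le(e/(e-1)+\varepsilon)\gamma$. By Theorem 1, $\gamma\le K^{-C_\varepsilon}$ forces $L\ge C'\log K$ once $C_\varepsilon$ is large. This proves (b). The version with atoms bounded below follows in the same way from the second assertion of Theorem 2.

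For (a), take $\varepsilon=1$. The case $L\ge C'\log K$ was just treated. Otherwise, (18) gives $H=O(p\log K)$, and Theorem 1 gives $H=O(\gamma\log K)$. Averaging over $G_Y$ completes the proof. ∎
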